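# Limits of Learning Power Transmission Dynamics with Hidden Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the block of the dynamic state matrix belonging to $n$ monitored generators can be learned from ambient PMU data when up to $h$ other generators are hidden. The grid obeys the linear swing equations with independent white forcing. Its hidden part is arbitrary, apart from fixed and sufficiently wide bounds on damping, stiffness and noise per unit of inertia. Let $t$ be the observation time, $\Delta$ a small sampling step, and $\ell=\min\{h+1,\log t\}$. For a fixed number $n\ge4$ of mutually coupled generators with parameters near a generic point, the minimax error for their couplings is of order $\ell^{5/2}e^{\Theta(\ell\Delta)}/\sqrt t$. The rest of the block depends on one further scalar, a common level of damping. The error for the damping is at least of order $\min\{1,e^{ch}/\sqrt t\}$, so no estimator of it is uniformly consistent when $h$ is unbounded. The lower bounds rest on a construction of hidden networks that imitate small analytic perturbations of the observed spectrum.

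## I. Introduction

Ambient fluctuations recorded by Phasor Measurement Units (PMUs) allow an operator to check a dynamic model of the grid without disturbing it. Lokhov, Vuffray, Shemetov, Deka and Chertkov [1] studied least-squares recovery of the state matrix when every generator is monitored. Their error bound decays as the inverse square root of the observation time, independently of the sampling step. They also proposed recovering the visible part of the matrix when only some buses are monitored, and left the finite-sample analysis open. Partial coverage is the usual situation in an interconnection. We determine how much of the fully observed guarantee survives it.

Several positive results are known for hidden nodes. Jalali and Sanghavi [2] recover a sparse visible block when the hidden variables are few and incoherent. Tyloo, Delabays and Jacquod [3] showed that short-time correlations reveal direct couplings in symmetric first-order networks with homogeneous noise. The closest finite-sample result is due to Vu, Lokhov and Vuffray [4]. For stable symmetric discrete-time dynamics with isotropic noise, they recover the whole visible block at the parametric rate, with any number of hidden nodes. Other work treats homogeneous damping and noise [5], radial networks [6], and networks with equal output spectra [7]. The observation-time lower bounds of [8] concern full observation.

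We show that the conclusion of [4] does not extend to heterogeneous swing dynamics, and we find what replaces it. Near a generic configuration of at least four mutually coupled generators, the couplings remain learnable. With fast enough sampling, accuracy $\varepsilon$ takes an observation time of order $\varepsilon^{-2}\min\{h+1,\log(1/\varepsilon)\}^5$. With a fixed sampling step and unbounded $h$, even the exponent $1/2$ in the error is lost. Learning the damping to a small fixed accuracy takes a worst-case time at least exponential in $h$. These limits apply to every estimator, and hence to model validation from local measurements.

Our estimator builds on the short-time idea of [3] and on extrapolation by least-squares polynomials of logarithmic degree [9]. The sampling penalty is related to the instability of approximation from equispaced samples [10]. The main construction borrows from statistical mechanics the idea of producing coloured noise with a bath of oscillators [11]. Here the bath must also be a valid power network.

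Section II states the problem. Section III presents the estimator and the lower bounds, Section IV gives an exact two-generator example, and Section V discusses what remains open. The longer proofs are in the appendices.

## II. Problem formulation

We use the Kron-reduced model of [1], with angles measured from a slack bus:

$$M\ddot\delta+D\dot\delta+L\delta=S^{1/2}\xi .\tag{1}$$

Here $\xi$ is standard white noise. The matrices $M$, $D$ and $S$ are diagonal, with positive entries $M_k$, $D_k$ and $\sigma_k^2$. The grounded Laplacian $L$ is symmetric and positive definite, with $L_{jk}=-\beta_{jk}\le0$ for $j\ne k$ and nonnegative row sums. We write

$$\omega=\dot\delta,\quad K=M^{-1}L,\quad \Gamma=M^{-1}D=\operatorname{diag}(\gamma_k),\quad Q=M^{-2}S=\operatorname{diag}(q_k).$$

A network is *$\kappa$-regular* if every generator satisfies

$$\kappa^{-1}\le D_k/M_k\le\kappa,\qquad \kappa^{-1}\le\sigma_k^2/M_k\le\kappa,\qquad L_{kk}/M_k\le\kappa .$$

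This restricts neither the topology nor the sizes of the hidden machines.

PMUs are placed on the set $O=\{1,\dots,n\}$. The data are the values of $(\delta_O,\omega_O)$ along a stationary solution of (1) at times $0,\Delta,\dots,T\Delta=t$. The visible parameters are $\theta=(M_O,D_O,S_O,L_{OO})$, and the visible block of the state matrix is

$$A_O=\begin{bmatrix}0&I\\-K_{OO}&-\Gamma_O\end{bmatrix}.$$

We call the off-diagonal part $K^{\rm off}$ of $K_{OO}$ the *couplings*.

Let $\mathcal P$ be the open set of $\theta$ for which all $M_i,D_i,\sigma_i^2,\beta_{ij}$ and all row sums of $L_{OO}$ are positive. Positivity of all $\beta_{ij}$ is the usual outcome of Kron reduction [12]. Fix a closed ball $\mathcal B\subset\mathcal P$ of positive radius. For $h\in\{0,1,\dots,\infty\}$, let $\mathcal N_h$ be the set of finite $\kappa$-regular networks with $\theta\in\mathcal B$ and at most $h$ hidden generators. The minimax error for a quantity $f(\theta)$ is

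$$\mathcal R(f)=\inf_{\hat f}\ \sup_{\mathcal N_h}\ \mathbb E\,\|\hat f-f(\theta)\|_{\rm F}.$$

Throughout, $\kappa$ is fixed and large enough in terms of $\mathcal B$. We assume $\Delta\le\Delta_0$ and $t\ge t_0$, and set

$$\ell=\min\{h+1,\log t\}.$$

The positive constants $\Delta_0,t_0,c,C$ depend on $n$, $\mathcal B$ and $\kappa$, but never on $h$, $t$ or $\Delta$.

## III. Estimators and lower bounds

### A. Short-lag formulation

The law of the observed process is determined by the rational spectral density

$$\Phi(s)=\int e^{-s\tau}\,\mathbb E[\delta_O(\tau)\delta_O(0)^\top]\,d\tau,\qquad s=\mathrm i\nu .$$

We write $F^*(s)=F(-s)^\top$, and $O(s^{-k})$ refers to the expansion at infinity. Put $w_i=M_i/\sigma_i^2$ and $p_i=D_i/\sigma_i^2$. "Generic" means outside the zero set of a nonzero polynomial.

**Proposition 1 (Coefficients unaffected by hidden generators).**

(a) *For every network, $\Phi(s)=Q_Os^{-4}+Us^{-6}+Vs^{-7}+O(s^{-8})$, where $V_{ii}=0$ and, for $i\ne j$,*

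$$U_{ii}=q_i(\gamma_i^2-2K_{ii}),\quad U_{ij}=\beta_{ij}q_iq_j(w_i+w_j),\quad V_{ij}=\beta_{ij}q_iq_j(p_j-p_i).\tag{2}$$

(b) *Let $n\ge4$ and let $\mathcal B$ be a small enough ball about a generic point of $\mathcal P$. On $\mathcal B$, the matrix $K^{\rm off}$ is a Lipschitz function of $(Q_O,U,V)$, and $A_O$ is a Lipschitz function of $(Q_O,U,V,\gamma_1)$.*

*Proof:* See Appendix A. ∎

The extra scalar in (b) is needed, because $Q_O$, $U$ and $V$ are unchanged by the simultaneous shift

$$D_i\mapsto D_i+\varepsilon\sigma_i^2,\qquad L_{ii}\mapsto L_{ii}+\frac{(D_i+\varepsilon\sigma_i^2)^2-D_i^2}{2M_i}\qquad(i\in O).\tag{3}$$

To estimate the three coefficients, form the increments $\zeta_k=\omega_O(k\Delta)-\omega_O((k-1)\Delta)$ and their correlations

$$\hat R_m=\frac1{(T-m)\Delta^2}\sum_{k=1}^{T-m}\zeta_{k+m}\zeta_k^\top .$$

Let $d=\min\{\lceil\log t\rceil,\ C_1(n+h)\}$ and $m_0=\lceil\alpha d/\Delta\rceil$, with constants $\alpha$ and $C_1$ fixed in Appendix B. Let $\hat P$ be the matrix polynomial of degree less than $d$ fitted by least squares to the points $(m\Delta,\hat R_m)$, $1\le m\le m_0$.

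We need the slope and curvature of this fit at lag zero, corrected for the finite step. Define

$$\chi_0(y)=\frac{e^y-1-y}{e^y-2+e^{-y}},\qquad \chi_1(y)=\frac{y^2}{e^y-2+e^{-y}},$$

and, through their Taylor series in the derivative $\partial$,

$$\Lambda_0f=\Delta\,[\chi_0(\Delta\partial)f](0),\qquad \Lambda_kf=[\chi_1(\Delta\partial)f^{(k)}](0)\quad(k=1,2).$$

The estimators are

$$\hat Q=\Delta\hat R_0-\Lambda_0(\hat P+\hat P^\top),\quad \hat U=\Lambda_1(\hat P+\hat P^\top),\quad \hat V=\Lambda_2(\hat P-\hat P^\top).\tag{4}$$

When $d<\lceil\log t\rceil$, we first add to $\hat P$ a bias correction obtained from a fitted network, as described in Appendix B.

**Theorem 2 (Reconstruction error).** *Uniformly over $\mathcal N_h$,*

$$\mathbb E\|\hat Q-Q_O\|_{\rm F}+\mathbb E\|\hat U-U\|_{\rm F}\le\frac{C\ell^{3/2}e^{C\ell\Delta}}{\sqrt t},\qquad \mathbb E\|\hat V-V\|_{\rm F}\le\frac{C\ell^{5/2}e^{C\ell\Delta}}{\sqrt t}.$$

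*Proof:* See Appendix B. ∎

### B. Lower bounds

Hidden generators cannot alter the three coefficients of Proposition 1. We now show that, locally, they can imitate any other analytic change of the spectrum.

Let $\theta_0\in\mathcal P$ have distinct pairs $(\gamma_i,w_i)$. The zeros of $\det(M_Os^2+D_Os+L_{OO})$ lie in the open left half-plane. We can therefore choose $0<r_0<a$ so that these zeros lie in $|s+a|<r_0$ and the numbers

$$\psi_i=(2a+\gamma_i)/w_i$$

are distinct. Let $\mathcal D$ be the set of $s\in\mathbb C\cup\{\infty\}$ with $|s+a|>r_0$ and $|s-a|>r_0$. Let $\mathcal A$ be the algebra of bounded holomorphic functions on $\mathcal D$ that are real on the real axis, with the supremum norm $\|\cdot\|_{\mathcal A}$.

**Theorem 3 (Imitation by hidden generators).** *There are positive constants $\kappa_0,h_0,\eta_0,c,C$, depending on $\theta_0,a,r_0$, such that for each finite $h\ge h_0$ there is a network with visible parameters $\theta_0$ whose spectrum $\Phi_0$ has the following property.*

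*Let $G=G^*$ be a matrix over $\mathcal A$, and let $\theta$ satisfy*

$$G=[Q_O(\theta)-Q_O(\theta_0)]s^{-4}+[U(\theta)-U(\theta_0)]s^{-6}+[V(\theta)-V(\theta_0)]s^{-7}+O(s^{-8})$$

*and $\eta:=|\theta-\theta_0|+\|G\|_{\mathcal A}\le\eta_0$. Then some network with visible parameters $\theta$ has a spectrum $\Phi$ with*

$$\|(\Phi-\Phi_0-G)(\mathrm i\nu)\|\le C\eta\,e^{-ch}(1+\nu^2)^{-4}\qquad(\nu\in\mathbb R).\tag{5}$$

*All these networks are $\kappa_0$-regular and have at most $h$ hidden generators.*

*Proof:* See Appendix C. ∎

Theorems 2 and 3 lead to our main result.

**Theorem 4 (Minimax error for the visible block).**

(a) *Let $n\ge4$ and let $\mathcal B$ be a small enough ball about a generic point of $\mathcal P$. Then*

$$\frac{c\,\ell^{5/2}e^{c\ell\Delta}}{\sqrt t}\ \le\ \mathcal R(K^{\rm off})\ \le\ \frac{C\,\ell^{5/2}e^{C\ell\Delta}}{\sqrt t}.\tag{6}$$

(b) *For every $n\ge1$, every ball $\mathcal B$ and every $i\in O$,*

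$$\min\{\mathcal R(\gamma_i),\mathcal R(K_{ii})\}\ \ge\ c\,\min\{1,\ e^{ch}/\sqrt t\}.$$

*This holds even if the estimator is given $M_O$, $S_O$ and all $\beta_{jk}$ with $j,k\in O$.*

*Proof:* See Appendix D. ∎

For $h=0$, (6) gives the rate $t^{-1/2}$ independently of $\Delta$, as in [1]. In general, the best order of error is attained exactly when $\Delta=O(1/\ell)$. For $h=\infty$ and a fixed step, the error is at least of order $t^{-1/2+c\Delta}$.

The exponent $5/2$ has a simple interpretation. Hidden generators can mask a change of $V$ up to a frequency of order $\ell$. At frequency $\nu$, that change has relative size $\nu^{-3}$. The information left above the masked band is therefore of order $t\int_\ell^\infty\nu^{-6}d\nu\asymp t\ell^{-5}$.

### C. Extensions

As in [1], one may ask what prior information contributes.

**Corollary 5 (Prior information).**

(a) *In the setting of Theorem 4(a), if $\gamma_1$ is given to the estimator, then (6) holds for the whole block $A_O$.*

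(b) *For every $n\ge2$ and every ball $\mathcal B$, if $M_O$ is given to the estimator, then (6) holds with $\ell^{3/2}$ in place of $\ell^{5/2}$.*

*Proof:* See Appendix D. ∎

Without prior information, the learnable quantities can be described completely.

**Corollary 6 (Learnable quantities).** *Let $h=\infty$, and let $\mathcal B$ be a small enough ball about a point $\theta_0$ with distinct pairs $(\gamma_i,w_i)$. A continuous function $f$ on $\mathcal B$ satisfies $\mathcal R(f)\to0$ as $t\to\infty$ if and only if it is a function of $(Q_O,U,V)$.*

*Proof:* For small $\Delta_0$, the bounds of Theorem 2 tend to zero. Choose $\hat\theta\in\mathcal B$ whose three coefficients are closest to their estimates. If $f$ depends only on these coefficients, compactness shows that $f(\hat\theta)$ is uniformly consistent.

Conversely, suppose that $\theta$ and $\theta'$ have the same coefficients. Apply Theorem 3 to both with the same $G$, namely the difference of the spectra at $\theta$ and $\theta_0$ without hidden generators. By (5) and Lemma 7 in Appendix D, the total variation between the two laws tends to zero as the number of hidden generators grows. Hence $\mathcal R(f)\ge|f(\theta)-f(\theta')|/2$ for every $t$. ∎

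## IV. Case study

For special parameters, one hidden generator already realizes the shift (3) exactly. Take two generators, monitor the first, and set

$$M=I,\quad S=\sigma^2I,\quad D=\begin{bmatrix}0.7&0\\0&0.1\end{bmatrix},\quad L=\begin{bmatrix}18.06&-1.2\\-1.2&17.98\end{bmatrix}.$$

Put $z_k=s^2+D_ks+L_{kk}$, $f=s^2+0.5s+17.94$ and $g=s^2+0.3s+18.02$. Direct multiplication gives the exact identities

$$z_1z_2-1.44=fg,\qquad z_2z_2^*+1.44=gg^*.$$

Therefore

$$\Phi=\sigma^2\,\frac{z_2z_2^*+1.44}{(z_1z_2-1.44)(z_1z_2-1.44)^*}=\frac{\sigma^2}{ff^*}.$$

The record has exactly the law of a single machine with damping $0.5$, although the true damping is $0.7$. The pair $(\delta_1,\omega_1)$ is Markov, so no residual test can reveal the second generator. The data display only the eigenvalues near $-0.25\pm4.23\,\mathrm i$. The critical eigenvalues, near $-0.15\pm4.24\,\mathrm i$, cancel from the spectrum even though the monitored generator takes part in that mode.

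## V. Discussion and conclusions

Near a generic configuration of four or more monitored generators, an arbitrary regular hidden network makes exactly one scalar of the visible block impossible to learn uniformly. The couplings remain learnable, at a cost governed by the smaller of $h+1$ and $\log t$. One calibrated damping ratio restores the whole block. Known inertias reduce the fifth power in the observation time for the couplings to a third power.

We have not optimized the constants or tracked their dependence on $n$. The two constants in the exponent of (6) differ, so the exact polynomial rate at a fixed step remains open. Theorem 4(b) has no matching upper bound for finite $h$, and Section IV shows that the damping can then be exactly unidentifiable. Finally, our bias correction for small $h$ uses a nonconvex fit. It would be useful to attain the same rate with a convex method.

## Appendix A. Proof of Proposition 1

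(a) The spectrum is the $OO$ block of $HQH^*$, where

$$H=(s^2+\Gamma s+K)^{-1}=s^{-2}\Big[I-\frac\Gamma s+\frac{\Gamma^2-K}{s^2}+\frac{\Gamma K+K\Gamma-\Gamma^3}{s^3}+O(s^{-4})\Big].$$

The coefficients of $s^{-4},\dots,s^{-7}$ in $HQH^*$ are

$$Q,\qquad0,\qquad\Gamma^2Q-KQ-QK^\top,\qquad\Gamma KQ-QK^\top\Gamma .$$

Substituting $K_{ij}=-\beta_{ij}q_iw_i$ and $\gamma_i=p_i/w_i$ gives (2).

(b) Put $\bar w_i=w_i/w_1$ and $\bar p_i=(p_i-p_1)/w_1$. Then

$$V_{ij}/U_{ij}=(\bar p_j-\bar p_i)/(\bar w_i+\bar w_j).$$

We check that this rational map of $(\bar w_i,\bar p_i)_{i\ge2}$ has an injective differential at $\bar w=(1,1,1,2,\dots,2)$, $\bar p_i=i-1$. A kernel vector satisfies $\dot w_1=\dot p_1=0$ and

$$(\bar w_i+\bar w_j)(\dot p_j-\dot p_i)=(\bar p_j-\bar p_i)(\dot w_i+\dot w_j).$$

The pairs within $\{1,2,3\}$ give $\dot w_i=\lambda\bar p_i$ and $\dot p_i=\lambda\bar p_i^2/2$ for $i\le3$ and some $\lambda$. For $j\ge4$ we obtain

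$$3(\dot p_j-\lambda y^2/2)=(\bar p_j-y)(\lambda y+\dot w_j)$$

at $y=0,1,2$, and hence for all $y$. Comparing coefficients gives $\lambda=\dot w_j=\dot p_j=0$.

The map is thus an immersion at generic points, so it is bi-Lipschitz near them. The claims follow from

$$K_{ij}=-\frac{U_{ij}\bar w_i}{q_j(\bar w_i+\bar w_j)},\qquad \gamma_i=\frac{\gamma_1+\bar p_i}{\bar w_i},\qquad K_{ii}=\frac{\gamma_i^2-U_{ii}/q_i}2.\tag{A.1}$$

## Appendix B. Proof of Theorem 2

**Step 1: uniform bounds.** Diagonal dominance gives $\tilde L=M^{-1/2}LM^{-1/2}\preceq2\kappa I$. Consider $\tilde L-\nu^2+\mathrm i\nu\Gamma$. Its norm is at most $C(1+\nu^2)$. Taking imaginary and real parts of its quadratic form shows that its inverse has norm at most $\kappa/|\nu|$, and at most $2/\nu^2$ when $\nu^2\ge4\kappa$. Since $\kappa^{-1}I\preceq M^{-1}S\preceq\kappa I$,

$$c(1+\nu^2)^{-2}I\preceq\Phi(\mathrm i\nu)\preceq C\nu^{-4}I.\tag{B.1}$$

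In the coordinates $(L^{1/2}\delta,M^{1/2}\omega)$, the drift $\mathsf A$ is stable and satisfies

$$\|\mathsf A\|\le\rho:=\kappa+\sqrt{2\kappa},\qquad \mathsf A+\mathsf A^\top=-2\operatorname{diag}(0,\Gamma).$$

Since $M^{-1}S\preceq\kappa^2\Gamma$, the Lyapunov equation bounds the stationary covariance by $\mathsf X\preceq\kappa^2I/2$.

Let $\mathsf C$ extract $\omega_O$ from this state, and put

$$R(\tau)=-\mathsf C\mathsf A^2e^{\mathsf A\tau}\mathsf X\mathsf C^\top,\qquad \bar R(\tau)=\Delta^{-2}\int_{-\Delta}^{\Delta}(\Delta-|v|)R(\tau+v)\,dv .$$

Then $\|\bar R^{(j)}(0)\|\le C\rho^j$ for all $j$. Each entry of $\bar R$ solves a constant-coefficient linear differential equation of order at most $2(n+h)$, with characteristic roots of modulus at most $\rho$.

**Step 2: mean and variance.** The covariance of $\dot\omega_O$ equals $R(\tau)$ for $\tau>0$ and $R(-\tau)^\top$ for $\tau<0$, plus a point mass at zero. Its transform is $s^4\Phi(s)$. Expanding at infinity shows that the point mass is $Q_O$, and that

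$$U=R'(0)+R'(0)^\top,\qquad V=R''(0)-R''(0)^\top .$$

It follows that $\mathbb E\hat R_m=\bar R(m\Delta)$ for $m\ge1$, and

$$\Delta\,\mathbb E\hat R_0=Q_O+X+X^\top,\qquad X=\Delta^{-1}\int_0^\Delta(\Delta-v)R(v)\,dv .$$

Moreover, $\Lambda_0\bar R=X$ and $\Lambda_k\bar R=R^{(k)}(0)$ for $k=1,2$. These identities are immediate for scalar exponentials and extend to $e^{\mathsf A\tau}$ by power series.

Set

$$\alpha=e^{-8}/(4\rho),\qquad \Delta_0\le\alpha/2,\qquad u=2d\Delta/\alpha\le d .$$

Then $2d\le m_0\le T/2$ and $m_0\Delta\le2\alpha d$. Write $\|f\|_\Delta^2=\Delta\sum_{m=1}^{m_0}|f(m\Delta)|^2$, and let $\Pi$ be the corresponding projection onto polynomials of degree less than $d$.

By (B.1) and Plancherel's theorem, the covariance of $(\zeta_1,\dots,\zeta_T)$ has norm at most $C\Delta$. A Gaussian quadratic form with matrix $B$ has variance at most $2\|\mathrm{Cov}\|^2\|B\|_{\rm F}^2$. Hence, entrywise,

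$$\operatorname{Var}(\Delta\hat R_0)\le C/T,\qquad \operatorname{Var}\Big(\Delta\sum_{m=1}^{m_0}f(m\Delta)\hat R_m\Big)\le C\|f\|_\Delta^2/t.\tag{B.2}$$

**Step 3: extrapolation.** Write $y^{\underline r}=y(y-1)\cdots(y-r+1)$. The discrete Chebyshev polynomials

$$\mathsf t_k(y)=\sum_{r=0}^k(-1)^r\binom kr\binom{k+r}r\frac{y^{\underline r}}{(m_0-1)^{\underline r}}$$

are orthogonal on $\{0,\dots,m_0-1\}$, with squared norms $\frac{m_0}{2k+1}\prod_{r=1}^k\frac{m_0+r}{m_0-r}\ge\frac{m_0}{2k+1}$ [13].

For $r\le k<d$ we have $\binom kr\binom{k+r}r\le d^{2r}/r!^2$ and $(m_0-1)^{\underline r}\ge(m_0/2)^r$. The $j$th derivative of $y^{\underline r}$ at $-1$ has modulus at most $r!\binom rj$. Thus $|\mathsf t_k^{(j)}(-1)|\le u^je^u/j!$.

Expand a polynomial $P$ of degree less than $d$ in the basis $\mathsf t_k(\tau/\Delta-1)$. Cauchy–Schwarz gives

$$|P^{(j)}(0)|\le\frac{(2d/\alpha)^j}{j!}\,e^u\sqrt{d/\alpha}\ \|P\|_\Delta.\tag{B.3}$$

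The functions $\chi_0,\chi_1$ are holomorphic for $|y|<2\pi$, so their Taylor coefficients are bounded. Summing (B.3) gives

$$|\Lambda_kP|\le CE_k\|P\|_\Delta,\qquad E_k=d^{k+1/2}e^{2u}.$$

By (B.2), each entry of $\Lambda_k(\hat P-\Pi\bar R)$ therefore has mean zero and standard deviation at most $CE_k/\sqrt t$.

Now suppose an entire function $g$ satisfies $|g^{(j)}(0)|\le B(2\rho)^j$ for all $j$. Let $P_g$ be its Taylor polynomial of degree $d-1$. On $[0,2\alpha d]$ the remainder is at most $B\sum_{j\ge d}(4e\rho\alpha)^j\le2Be^{-7d}$. Using also $2\rho\Delta\le e^{-8}$, we get

$$\|g-P_g\|_\Delta+|\Lambda_k(g-P_g)|\le CBe^{-6d},\qquad |\Lambda_k(\Pi g-g)|\le CE_kBe^{-6d}.\tag{B.4}$$

If $d=\lceil\log t\rceil$, apply (B.4) to the entries of $\bar R$. The bias is at most $CE_kt^{-6}$. Since $d\asymp\ell$, this proves the theorem in that case.

**Step 4: few hidden generators.** Let $d=C_1(n+h)<\lceil\log t\rceil$, where $C_1\ge48$ is a large integer. Choose a network in $\mathcal N_h$ whose function $\bar R$, denoted $\tilde R$, minimizes $\|\Pi\tilde R-\hat P\|_\Delta$ to within $t^{-1/2}$. Using a countable dense subset makes this choice measurable. In (4), replace $\hat P$ by $\hat P+\tilde R-\Pi\tilde R$.

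With $g=\bar R-\tilde R$, the error in estimating $\Lambda_k\bar R$ is

$$\Lambda_k(\hat P-\Pi\bar R)+\Lambda_k(\Pi g-g).$$

The first term was bounded in Step 3. By (B.2),

$$\mathbb E\|\Pi g\|_\Delta\le2\,\mathbb E\|\hat P-\Pi\bar R\|_\Delta+t^{-1/2}\le C\sqrt{d/t}.$$

Consider one entry of $g$. It solves a differential equation of order $d_0=4(n+h)$ with characteristic roots $|z_i|\le\rho$. Put $B_0=\max_{j<d_0}|g^{(j)}(0)|\rho^{-j}$. Then

$$\sum_{j\ge0}g^{(j)}(0)(y/\rho)^j=\frac{N(y)}{\prod_{i=1}^{d_0}(1-z_iy/\rho)},$$

where $N$ has degree less than $d_0$ and coefficients at most $2^{d_0}B_0$ in modulus. Cauchy's estimate on $|y|=1/2$ shows that (B.4) applies with $B=2\cdot4^{d_0}B_0$.

Bound $B_0$ by applying (B.3) to $P_g$. Since $(8/(\alpha\rho))^{d_0}\le e^{12d_0}\le e^d$, we obtain $B\le Ce^{4d}\|P_g\|_\Delta$. Therefore

$$\|P_g\|_\Delta\le\|\Pi g\|_\Delta+\|g-P_g\|_\Delta\le\|\Pi g\|_\Delta+Ce^{-2d}\|P_g\|_\Delta .$$

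For large $C_1$ this gives $\|P_g\|_\Delta\le2\|\Pi g\|_\Delta$. By (B.4),

$$\mathbb E|\Lambda_k(\Pi g-g)|\le CE_ke^{-2d}\sqrt{d/t}\le CE_k/\sqrt t,$$

which completes the proof.

## Appendix C. Proof of Theorem 3

We first obtain the target spectrum exactly, using a fixed number of auxiliary generators with coloured noise. We then replace these by banks of generators with white noise.

Fix $r\in(r_0,a)$, and put $x=a+s$ and $b=\frac14\min\{r_0^2,(a-r)^2\}$. We repeatedly use the following consequence of the maximum principle. Multiplying by a fixed rational function without poles on $\partial\mathcal D$ increases the norm by at most a constant factor, provided the product is holomorphic on $\mathcal D$.

**Step 1: the auxiliary network.** Each auxiliary generator has diagonal entry $mx^2$ in $Ms^2+Ds+L$ and noise intensity $2am$. Its lines to other generators have susceptance $mb$, and the rest of its $L_{kk}$ is a line to the slack bus. We attach:

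- a *leaf* to each $i\in O$;
- a *bridge*, adjacent to both $i$ and $j$, for each $i<j$;
- a *chain* $i-k-k'-j$ for each $i<j$.

The $n^2$ auxiliary generators other than the nodes $k'$ are called *active*. We add an even function $\phi_k\in\mathcal A$ to the noise spectrum of each active generator. We also multiply the inertia, damping and all lines of bridge $ij$ by $1+\lambda_{ij}$, leaving its noise unchanged.

Eliminating the auxiliary generators gives

$$\Phi[\theta,\lambda,\phi]=Z^{-1}\Big(S_O+\Psi+\sum_k\phi_kv_kv_k^*\Big)(Z^*)^{-1},\tag{C.1}$$

$$Z=M_Os^2+D_Os+L_{OO}-Y-x^{-2}B_\lambda,\qquad B_\lambda=mb^2\sum_{i<j}\lambda_{ij}(e_i+e_j)(e_i+e_j)^\top .$$

Here $Y=O(s^{-2})$ and $\Psi=O(s^{-4})$ are $m$ times fixed matrices over $\mathcal A$. For a leaf, a bridge and a chain, respectively,

$$v_k=\frac{b\,e_i}{x^2},\qquad v_k=\frac{b(e_i+e_j)}{x^2},\qquad v_k=\frac{b(x^2e_i+be_j)}{x^4-b^2}.$$

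At $m=0$ and $\theta=\theta_0$, the matrix $x^{-2}Z$ is invertible over $\mathcal A$, by the choice of $r_0$. Fix $m>0$ small enough that this persists for $(\theta,\lambda)$ near $(\theta_0,0)$. We also require the auxiliary lines at each visible generator to total less than its row sum in $L_{OO}$. The difference is assigned to its slack line, so all rows of $L$ have positive sums.

**Step 2: exact matching.** Put $\tilde\Phi=\Phi[\theta_0,0,0]+G$. The equation $\Phi[\theta,\lambda,\phi]=\tilde\Phi$ reads

$$\sum_k\phi_kv_kv_k^*=F_\lambda:=Z\tilde\Phi Z^*-S_O-\Psi=Z\big(\tilde\Phi-\Phi[\theta,\lambda,0]\big)Z^*.$$

Proposition 1(a) and the hypothesis on $G$ give $F_\lambda=O(s^{-4})$. The maximum principle then gives $\|F_\lambda\|_{\mathcal A}\le C(\eta+|\lambda|)$.

Since $F_\lambda=F_\lambda^*$, its $s^{-5}$ coefficient is antisymmetric. With $Z_0=Z|_{\lambda=0}$, we have $F_\lambda-F_0=-N-N^*+O(s^{-8})$, where

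$$N=x^{-2}B_\lambda\tilde\Phi Z_0^*=s^{-4}B_\lambda Q_OM_O-s^{-5}B_\lambda\operatorname{diag}(\psi_i)+O(s^{-6}),$$

and the $\psi_i$ are evaluated at $\theta$. Thus $\lambda$ adds exactly $mb^2\lambda_{ij}(\psi_j-\psi_i)$ to entry $(i,j)$ of that coefficient. The $\psi_i$ remain distinct near $\theta_0$, so a choice $\lambda=O(\eta)$ makes the coefficient vanish.

For this $\lambda$, the odd part of each entry of $F=F_\lambda$ is $O(s^{-7})$. For chain $ij$, set

$$\phi_k=\frac{(x^4-b^2)(x^4-b^2)^*}{2ab^3s}\,F_{ij}^{\rm odd}.$$

This function is even and holomorphic on $\mathcal D$, including at $0$ and $\infty$. The odd part of $(\phi_kv_kv_k^*)_{ij}$ equals $F_{ij}^{\rm odd}$.

Subtracting all chain terms from $F$ leaves an even symmetric matrix $F'=O(s^{-4})$. Bridge $ij$ removes its $(i,j)$ entry if we take $\phi_k=(xx^*)^2F'_{ij}/b^2$. The leaves remove the remaining diagonal in the same way. We have obtained $\Phi[\theta,\lambda,\phi]=\tilde\Phi$, with all $\|\phi_k\|_{\mathcal A}\le C\eta$.

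**Step 3: a continuum of generators.** For $\xi\in[-1,1]$, let

$$z_\xi=x^2-2r\xi x+r^2=s^2+\gamma_\xi s+z_\xi(0).$$

Then $2(a-r)\le\gamma_\xi\le4a$ and $4b\le z_\xi(0)\le4a^2$. Let $d\mu=\frac2\pi\sqrt{1-\xi^2}\,d\xi$. Its orthonormal polynomials are the Chebyshev polynomials $\mathsf u_j$ of the second kind. They satisfy $|\mathsf u_j|\le j+1$ on $[-1,1]$, and

$$\frac1{z_\xi}=\sum_{j\ge0}\mathsf u_j(\xi)\,r^jx^{-j-2}\qquad(|x|>r).\tag{C.2}$$

In particular, $\int z_\xi^{-1}d\mu=x^{-2}$.

Given an even $\phi\in\mathcal A$, the function $f=-2s\phi/(xx^*)^2$ is odd and $O(s^{-3})$. Cauchy's formula around the two boundary circles splits it as $f=y-y^*$, where $y$ is holomorphic in $|x|>r_0$ and vanishes at infinity. The $1/x$ coefficient of $y$ is zero, because $f$ has no $1/s$ term. Hence

$$y=\sum_{j\ge0}y_jx^{-j-2},\qquad y_j\in\mathbb R,\qquad |y_j|\le C\|\phi\|_{\mathcal A}\,r_0^j .$$

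Define $g=\sum_jy_jr^{-j}\mathsf u_j$. Then $|g|\le C\|\phi\|_{\mathcal A}$ and $\int g\,z_\xi^{-1}d\mu=y$. Using $z_\xi-z_\xi^*=2\gamma_\xi s$, we find on the imaginary axis

$$\int\frac{\gamma_\xi\,(m+g(\xi))}{|z_\xi|^2}\,d\mu=\frac{2am+\phi}{|x|^4}.\tag{C.3}$$

For each $\phi=\phi_k$ we have $|g|\le m/2$, once $\eta_0$ is small.

**Step 4: finite banks.** Let $\mu_J$ be the $J$-point Gauss rule for $\mu$, with $J=\lfloor h/n^2\rfloor-1$. It has nodes $\xi_j\in(-1,1)$ and positive weights $\mu_j$ summing to one, and it is exact for polynomials of degree less than $2J$ [13].

Replace each active generator by $J$ generators. The $j$th has

- diagonal entry $m\mu_jz_{\xi_j}$;
- a line of susceptance $m\mu_jb$ to each former neighbour;
- independent white noise of intensity $\mu_j\gamma_{\xi_j}(m+g(\xi_j))$.

For a bridge, the first two quantities keep the factor $1+\lambda$ of that bridge. The result is a valid network with $n^2J+\binom n2\le h$ hidden generators. It is $\kappa_0$-regular with $\kappa_0$ independent of $h$, because $\mu_j$ cancels from every ratio. Let $\Phi$ be its spectrum, and let $\Phi_0$ be the spectrum obtained for $\theta=\theta_0$ and $G=0$.

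A bank acts on its neighbours only through $\sum_j\mu_j\delta_j$. It is therefore equivalent to the generator it replaces, with $x^2$ changed to $z=(\int z_\xi^{-1}d\mu_J)^{-1}$ and the noise spectrum changed to

$$|z|^2\int\gamma_\xi(m+g)|z_\xi|^{-2}d\mu_J .$$

On the imaginary axis $|x|\ge a$. The functions $x^2/z_\xi$, its conjugate, and $g/\eta$ are then series of polynomials in $\xi$ whose term of degree $j$ is at most $C(j+1)\max\{r/a,r_0/r\}^j$. Their products are within $Ce^{-cJ}$ of polynomials of degree less than $2J-1$. By (C.2), (C.3) and exactness of the rule,

$$z=x^2(1+\epsilon_1),\qquad \text{noise spectrum}=2am+\epsilon_2+\phi_k+\epsilon_{3,k}.$$

Here $|\epsilon_1|+|\epsilon_2|\le Ce^{-cJ}$ and $|\epsilon_{3,k}|\le C\eta e^{-cJ}$. The errors $\epsilon=(\epsilon_1,\epsilon_2)$ are the same for $\Phi$ and $\Phi_0$.

Fix $\nu$. By (C.1), $|x|^4\Phi$ is a smooth function $\mathcal F(\pi,\epsilon)$ of $\epsilon$ and $\pi=(\theta,\lambda,(\phi_k(\mathrm i\nu))_k)$. Its derivatives near the base point $(\pi_0,0)$ are bounded uniformly in $\nu$. The variables $\epsilon$ and $\phi_k$ enter $x^{-2}Z$ and the middle factor of (C.1) only through terms of size $O(|x|^{-4})$. Every derivative involving them therefore carries this factor, and

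$$\mathcal F(\pi,\epsilon)-\mathcal F(\pi_0,\epsilon)-\mathcal F(\pi,0)+\mathcal F(\pi_0,0)=O(\eta e^{-cJ}|x|^{-4}).$$

Adding $\epsilon_{3,k}$ to $\phi_k$ contributes an error of the same order. By Step 2, $\mathcal F(\pi,0)-\mathcal F(\pi_0,0)=|x|^4G$. This proves (5).

## Appendix D. Proofs of Theorem 4 and Corollary 5

Call a function on the imaginary axis *invisible* if it is the Fourier transform of a $C^2$ function that, together with its first two derivatives, decays exponentially and vanishes on $\Delta\mathbb Z$. Write

$$[\![F]\!]^2=\int(1+\nu^2)^4\,\|F(\mathrm i\nu)\|_{\rm F}^2\,d\nu .$$

**Lemma 7.** *Suppose two networks in $\mathcal N_\infty$ satisfy $\Phi-\Phi_0=G^0+G^1$, with $G^0$ invisible. The total variation between the laws of their data is at most $C\sqrt t\,[\![G^1]\!]$.*

*Proof:* The covariance matrices $\Sigma,\Sigma_0$ of the data involve only the angle covariance and its first two derivatives on $\Delta\mathbb Z$. Thus $G^0$ does not contribute to $\Sigma-\Sigma_0$.

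Let $k(v)=ve^{-v}\mathbf 1_{v>0}$, whose transform is $(1+s)^{-2}$. Let $\mathcal J$ map the coordinate vectors for $\delta_i(m\Delta)$ and $\omega_i(m\Delta)$ to $k(m\Delta-\cdot)e_i$ and $k'(m\Delta-\cdot)e_i$ in $L^2(\mathbb R)^n$. This map is injective. Let $\mathcal T$ be the convolution operator with multiplier $(1+\nu^2)^2G^1$. Then $\Sigma-\Sigma_0=\mathcal J^\top\mathcal T\mathcal J$, and (B.1) gives $\Sigma_0\succeq c\mathcal J^\top\mathcal J$.

Consequently $\varrho=\|\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}\|_{\rm F}$ is at most $C$ times the Hilbert–Schmidt norm of $\mathcal T$ on the range of $\mathcal J$. That range lies in

$$L^2([0,t])^n\oplus\big(\operatorname{span}\{e^v\mathbf 1_{v<0},\ ve^v\mathbf 1_{v<0}\}\big)^n .$$

The Hilbert–Schmidt norm is at most $C\sqrt t\,[\![G^1]\!]$ on the first summand. By Young's inequality, it is at most $C[\![G^1]\!]$ on the second.

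If $\varrho\le1/2$, the Gaussian Kullback–Leibler divergence is at most $\varrho^2/2$. Pinsker's inequality then bounds the total variation by $2\varrho$, and this bound is trivial for $\varrho>1/2$. ∎

**Lemma 8.** *Let $k\in\{2,3\}$, let $d\ge1$ be an integer, and let $\Delta\le1/(4a)$. There is $g_k\in\mathcal A$ with*

$$g_k(-s)=(-1)^kg_k(s),\qquad g_k=s^{-k-4}+O(s^{-k-6}),\qquad\|g_k\|_{\mathcal A}\le e^{Cd},$$

*such that $g_k=g^0+g^1$, where $g^0$ is invisible and $[\![g^1]\!]\le Cd^{1/2-k}e^{-cd\Delta}$.*

*Proof:* Let $f_k$ be the two-sided Laplace transform of

$$\frac{\operatorname{sgn}(\tau)^k\,e^{-|\tau|}\sin^{k+3}(\pi|\tau|)}{2(k+3)!\,\pi^{k+3}}.$$

It is rational with simple poles, has parity $(-1)^k$, and equals $s^{-k-4}+O(s^{-k-6})$. Put

$$\Omega=\min\{4ad,1/\Delta\}\ge4a,\qquad f(s)=\Omega^{-k-4}f_k(s/\Omega).$$

Then $[\![f]\!]\le C\Omega^{1/2-k}$, and $f$ is invisible when $\Omega=1/\Delta$. Its poles lie in $\pm\mathcal Z$, where $\mathcal Z=\{\Omega(-1+\mathrm i\pi j):j\in\mathbb Z,\ |j|\le6\}$. To remove them, define

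$$B(s)=\Big(\frac{s-a}{s+a}\Big)^d,\qquad W(s)=\prod_{z\in\mathcal Z}\frac{(B(z)-B(s))(B(z)-B(-s))}{(B(z)-1)^2},\qquad g_k=fW .$$

The function $W$ is real and even, equals $1$ at infinity, and vanishes on $\pm\mathcal Z$. Hence $g_k$ has the required parity and expansion, and its only poles are $\pm a$.

For $z\in\mathcal Z$ we have $|z-a|^2/|z+a|^2=1+4a\Omega/|z+a|^2$. Thus $|B(z)|\ge e^{cd/\Omega}$, which is bounded away from $1$. On $\partial\mathcal D$ we have $|s|\le\Omega/2$, so $|f|\le C$ and $|W|\le e^{Cd}$. On the imaginary axis $|B|=1$, so $|W-1|\le Ce^{-cd/\Omega}$.

If $\Omega=4ad$, then $d\Delta\le1/(4a)$ and we take $g^0=0$. Otherwise we take $g^0=f$, and

$$[\![g^1]\!]\le C\Delta^{k-1/2}e^{-cd\Delta}\le Cd^{1/2-k}e^{-cd\Delta/2}.\qquad∎$$

**Upper bounds.** The Lipschitz functions in Proposition 1(b) extend to Lipschitz functions on the whole space. Applying them to the estimators of Theorem 2 gives the upper bounds in Theorem 4(a) and Corollary 5(a). For Corollary 5(b), use $\beta_{ij}=U_{ij}/(q_i/M_j+q_j/M_i)$, which does not involve $V$.

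**Lower bounds.** We use the two-point bound [14]. If two laws are within total variation $1/2$, every estimator has expected error at least one quarter of the parameter separation under one of them.

Choose $\theta_0$ in the interior of $\mathcal B$ with distinct pairs $(\gamma_i,w_i)$. By (2), the quantities $(q_i,w_i,p_i)$ and $(U_{ij})_{i\le j}$ are smooth coordinates on $\mathcal P$. In these coordinates consider three curves $\theta_\varepsilon$:

1. Add $\varepsilon$ to $w_2$. This fixes $Q_O$, $U$ and $\gamma_1$.
2. Add $\varepsilon$ to $U_{12}$. This fixes $Q_O$ and $M_O$.
3. Add $\varepsilon$ to every $p_i$. This is (3), and it fixes $Q_O,U,V,M_O,S_O$ and all visible $\beta_{ij}$.

By (A.1), the first two curves change $K_{12}$ by at least $c\varepsilon$ for small $\varepsilon>0$. The third changes every $\gamma_i$ and $K_{ii}$ by at least $c\varepsilon$. In each case, the information given to the estimator is constant along the curve.

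If $h$ is below a fixed constant, use the networks without hidden generators. Since $Q_O$ is fixed, their spectra differ by $O(\varepsilon(1+\nu^2)^{-3})$. Lemma 7 with $\varepsilon=c/\sqrt t$ then gives all the claimed bounds. We may therefore assume that $h$ is large. If $h=\infty$, replace it by a sufficiently large integer depending on $t$.

On the third curve, apply Theorem 3 with $G=0$. The total variation is at most $C\sqrt t\,\varepsilon e^{-ch}$. Taking $\varepsilon$ to be a small multiple of $\min\{1,e^{ch}/\sqrt t\}$ proves Theorem 4(b).

On the other two curves, use

$$G=[U(\theta_\varepsilon)-U(\theta_0)]\,g_2+[V(\theta_\varepsilon)-V(\theta_0)]\,g_3 .$$

Since $U$ is symmetric and $V$ is antisymmetric, $G=G^*$. It has the expansion required in Theorem 3, and $\eta\le C\varepsilon e^{Cd}$. Put $k=3$ on the first curve and $k=2$ on the second. Provided $\eta\le\eta_0$, Theorem 3 and the two lemmas bound the total variation by

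$$C\sqrt t\,\varepsilon\,\big(d^{1/2-k}e^{-cd\Delta}+e^{Cd-ch}\big).$$

Choose

$$d=\lfloor c_1\ell\rfloor,\qquad \varepsilon=c_2\,d^{k-1/2}e^{cd\Delta}/\sqrt t,$$

with $c_1$ small. Since $d\le c_1(h+1)$, the second term in parentheses is at most a constant times the first. Since $d\le c_1\log t$, we have $\eta\le Ct^{-1/4}$, so $\eta\le\eta_0$ and $\theta_\varepsilon\in\mathcal B$. For small $c_2$, the total variation is at most $1/2$. The first curve now gives the lower bounds in Theorem 4(a) and Corollary 5(a), and the second gives the lower bound in Corollary 5(b). ∎
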